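# The Worst-Case Ratio of Sampled Alternating Minimization for Soft Clustering Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft clustering ensemble is commonly solved by alternating minimization. Qin, Li and Ding (NeurIPS 2021) proposed to match only $t$ sampled clusterings in each round, which loses a factor of at most $1+1/t$ per round in expectation. We determine how these losses accumulate. Start from a random input, run $T$ rounds, and return the last iterate. When the numbers of inputs, clusters and items are unrestricted, the worst-case expected approximation ratio is at most $\min\{2(1+1/t)^T,\,4t^2\}$, and this bound is always tight up to a constant factor. As $t\to\infty$, its leading constants are also tight outside a window $T=2t\ln t\pm O(t)$. Thus sampling errors can compound at the full rate, and a larger batch makes the long-run guarantee worse. The lower bounds come from very large instances built from lattices, and hold for every tie-breaking rule.

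## 1 Introduction

A clustering ensemble combines several clusterings of one data set into a single answer. In the geometric model, the answer minimizes the average squared distance to the inputs, where distances are measured after the clusters are optimally matched. The usual heuristic alternates between matching every input to the current solution and averaging the matched inputs [3, 5]. It never increases the objective, so starting from a random input gives an expected ratio of at most 2.

Matching all the inputs in every round is expensive. Qin, Li and Ding [7, Section 4.2] therefore match only a random batch, whose size does not depend on the instance. This is the speedup evaluated in their experiments. Their analysis concerns one round. It leaves open whether the errors of successive rounds add up, or whether each round corrects the noise of the previous one, as happens when the matchings stay fixed.

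### 1.1 Our Contributions

We answer this question for the basic form of the method (Algorithm 1). It starts from a random input, uses exact matchings and a fresh batch in each round, and returns the last iterate. Let $\rho(t,T)$ be its worst-case expected approximation ratio with batch size $t$ and $T$ rounds, over instances of all sizes.

**Theorem 1.** *Let $B(t,T)=\min\{2(1+1/t)^T,\,4t^2\}$.*

*(i) There is an absolute constant $c>0$ such that $cB(t,T)\le\rho(t,T)\le B(t,T)$ for all $t\ge1$ and $T\ge0$.*

*(ii) If $t\ge4$ and $2(1+1/t)^{T-1}\le t$, then $\rho(t,T)=2(1+1/t)^T$.*

*(iii) If $t\to\infty$ and $(1+1/t)^T/t^2$ tends to $0$ or to $\infty$, then $\rho(t,T)/B(t,T)\to1$.*

So the one-round loss can be incurred about $2t\ln t$ times in a row. After that a different bound takes over, and the ratio levels off near $4t^2$. The ratio is bounded by a constant only when $t=O(1)$ or $t=\Omega(T)$.

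The drift also affects the consensus. Even if all inputs are within squared distance $L$ of the ground truth, the output can be at squared distance $(4-o(1))t^2L$ from it (Section 6).

The numbers of inputs, clusters and items in our instances depend on $t$ and $T$ and are enormous. The theorem settles what a size-independent guarantee, such as the one sought in [7], can say. It makes no prediction for a fixed small number of clusters.

### 1.2 Related Works

**Stochastic barycenter algorithms.** The one-round analysis in [7] uses the sampling lemma of Inaba, Katoh and Imai [6]. Algorithm 1 is also mini-batch stochastic gradient descent for a Wasserstein barycenter, with step size one. Backhoff-Veraguas et al. [1, Proposition 3.2] prove the analogous one-step inequality for absolutely continuous measures, and they also treat mini-batches. The upper bound $2(1+1/t)^T$ follows from these known arguments. The convergence theorems in [1] assume decreasing steps and a unique critical point, and the rates of Chewi et al. [2] concern Gaussian measures. For constant steps in Euclidean space, Ding et al. [4] prove a positive error floor. To our knowledge, neither the bound $4t^2$ nor a lower bound on the compounding of errors was known.

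**Wasserstein geometry.** Lemma 1 below appears for barycenters in von Lindheim [8, Proposition 2.7]. Zolotov [9] showed that flat orbifolds, quotients of Euclidean space by finite groups, and Wasserstein spaces contain the same finite metrics up to arbitrarily small distortion. Section 4 uses this connection. We give a full proof because we must preserve the iterates of an algorithm as well as distances.

## 2 Preliminaries

**Definition 1 (Soft Clustering Ensemble (SCE)).** *A soft clustering is a $k\times n$ matrix with nonnegative entries and column sums one. Put $\Delta(X,Y)=\min_\pi\|X-\pi Y\|^2$, where $\pi$ permutes rows and $\|\cdot\|$ is the Frobenius norm. Given soft clusterings $Y_1,\dots,Y_m$, the SCE problem is to minimize*
$$F(X)=\frac1m\sum_{i=1}^m\Delta(X,Y_i).$$

Let $X^*$ be a minimizer and $\mathtt{Opt}=F(X^*)$. The function $\sqrt\Delta$ satisfies the triangle inequality. To *align* $Y$ to $X$ is to replace it by a nearest matrix $\pi Y$. Ties are broken by an arbitrary fixed rule.

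---

**Algorithm 1** Sampled Alternating Minimization

1. Let $X_0$ be a uniformly random input.
2. For $J=1,\dots,T$: draw $t$ inputs independently and uniformly, align them to $X_{J-1}$, and let $X_J$ be their mean.

**Output:** $X_T$.

---

We define $\rho(t,T)$ as the supremum of $\mathbb E F(X_T)/\mathtt{Opt}$ over all instances with $\mathtt{Opt}>0$. If $A_1,\dots,A_m$ have mean $\bar A$ and variance $\mathtt{Var}=\frac1m\sum_i\|A_i-\bar A\|^2$, then every $X$ satisfies
$$\frac1m\sum_i\|X-A_i\|^2=\mathtt{Var}+\|X-\bar A\|^2.\tag{1}$$

**Lemma 1.** *For every $X$, $F(X)\le\mathtt{Opt}+\Delta(X,X^*)$.*

*Proof.* Align $X$ and all the inputs to $X^*$. By (1) and optimality, $X^*$ is the mean of the aligned inputs. Now apply (1) to $X$. □

Section 3 proves the upper bound. Section 4 reduces lower bounds to a question about lattices, and Section 5 constructs the lattices. Section 6 treats the consensus.

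## 3 The Upper Bound

**Theorem 2.** *For all $t\ge1$ and $T\ge0$, $\rho(t,T)\le B(t,T)$.*

*Proof.* Let $f_J=\mathbb EF(X_J)/\mathtt{Opt}$. Lemma 1 gives $f_0\le2$.

Condition on $X_{J-1}$, and let $A_1,\dots,A_m$ be the inputs aligned to it. Their variance is at most $F(X_{J-1})$. By (1),
$$\mathbb E[F(X_J)\mid X_{J-1}]\le(1+1/t)\,\mathtt{Var}.\tag{2}$$
Hence $f_T\le2(1+1/t)^T$.

Next, let $l$ be the first index in the batch of round $J$. Then
$$\sqrt{\Delta(X_J,X^*)}\le\|X_J-A_l\|+\sqrt{\Delta(Y_l,X^*)}.$$
The two terms on the right have second moments $(1-1/t)\mathbb E[\mathtt{Var}]$ and $\mathtt{Opt}$. Minkowski's inequality and Lemma 1 give
$$f_J\le1+\Big(1+\sqrt{(1-1/t)f_{J-1}}\Big)^2.$$
If $f_{J-1}\le4t^2$, the right side is at most $4t^2-4t+2+4\sqrt{t^2-t}\le4t^2$. Induction completes the proof. □

**Remark 1.** Lemma 3 of [7] compares the sampled update with $F(\bar A)$. The comparison has to be with $\mathtt{Var}$, as in (2). To see this, encode $v\in[-1,1]^2$ by the two rows $(\mathbf 1\pm v)/2$, and let $t\ge4$. Let a fraction $1/t$ of the inputs be $(1,-\xi)$, and the rest $(1,\xi)$. From the solution $(0,1)$, the full update is $(1-2/t,\xi)$. With probability at least $1/(2e)$, the sampled update is $(1-4/t,\xi)$. The ratio of their costs tends to 4 as $\xi\downarrow0$, however large $t$ is.

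## 4 Relation With Lattices

**Definition 2 (Flat Instance).** *A flat instance consists of points $y_1,\dots,y_m\in\mathbb R^d$, a subgroup $\Lambda$ of a grid $\Omega=\prod_{j=1}^d\omega_j\mathbb Z$ with all $\omega_j>0$, and a coordinate permutation $\sigma$ that preserves $\Omega$ and $\Lambda$. The copies of $y_i$ are the points $\sigma^uy_i+\lambda$, where $u\in\mathbb Z$ and $\lambda\in\Lambda$. The cost of a point $z$ is the average over $i$ of its squared distance to the nearest copy of $y_i$.*

Algorithm 1 applies to a flat instance if aligning means choosing a nearest copy. A run is *clean* if each of these choices is unique.

**Lemma 2.** *Consider a flat instance with $\|y_i\|^2\le b$ for all $i$. Suppose that, with probability at least $p$, the run is clean and its output has cost at least $A>0$. For every $\epsilon>0$ there are an SCE instance, a soft clustering $X_\circ$, and $L>0$ such that $\Delta(X_\circ,Y_i)\le L$ for all $i$ and*
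$$\Pr\big[F(X_T)\ge(A/b-\epsilon)L\big]\ge p$$
*under every tie-breaking rule. In particular, $\rho(t,T)\ge pA/b$.*

*Proof.* We first bend each coordinate axis into a large circle, and then list each orbit as the rows of a matrix.

Append a coordinate that is fixed by $\sigma$ and on which $\Lambda$ and all inputs vanish. Keep writing $d$ for the dimension. For $N=\nu!$, define the 1-Lipschitz map $\Phi:\mathbb R^d\to\mathbb C^d$ by
$$\Phi(v)_j=R_j\exp(\mathrm i v_j/R_j),\qquad R_j=N\omega_j/(2\pi).$$
Under $\Phi$, each map $v\mapsto\sigma^uv+\lambda$ becomes a coordinate permutation followed by multiplications by $N$-th roots of unity. These maps and $-I$ generate a finite group $G$ of linear isometries. The orbit $G\Phi(y_i)$ consists of the points $\pm\Phi(y)$, where $y$ is a copy of $y_i$.

Fix $R>0$. We claim that, for large $\nu$, every orbit point within distance $R$ of $\Phi(0)$ equals $\Phi(y)$ for a copy $y$ with $\|y\|\le\pi R/2$. The appended coordinate rules out the minus sign. Suppose $y=\sigma^uy_i+\lambda$ and $\|\Phi(y)-\Phi(0)\|\le R$. Then $\|y-h\|\le\pi R/2$ for some $h\in N\Omega$. The vector $\lambda-h$ lies in a finite subset of $\Omega$ independent of $\nu$, and its class in $\Omega/\Lambda$ is divisible by $\nu!$. A nonzero element of a finitely generated abelian group is divisible by $\nu!$ for only finitely many $\nu$. So for large $\nu$ we have $\lambda-h\in\Lambda$, and $y-h$ is the required copy.

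A bounded set contains finitely many copies, and $\Phi(v)-\Phi(0)\to\mathrm iv$ for each $v$. Suppose that $Z_\nu-\Phi(0)\to\mathrm iz$. By the claim, the distance from $Z_\nu$ to $G\Phi(y_i)$ tends to the distance from $z$ to the copies of $y_i$. If $y$ is the unique nearest copy, then $\Phi(y)$ is eventually the unique nearest orbit point. By induction on the rounds, each of the finitely many clean runs remains clean for the orbits, and its final cost converges to the flat cost.

Now identify $\mathbb C^d$ with $\mathbb R^{2d}$ and put $k=|G|$. Let $M(Z)$ be the matrix with rows $gZ$, $g\in G$. If $W'$ is a nearest point of $GW$ to $Z$, then $M(W')$ is a row permutation of $M(W)$. It matches every row of $M(Z)$ to a nearest row of $M(W)$. Thus the matching cost is $k\|Z-W'\|^2$, and the aligned matrix is unique when $W'$ is unique.

The columns of $M(Z)$ sum to zero because $-I\in G$. For small $\gamma>0$, the affine map
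$$Z\mapsto\tfrac1k\mathbf 1\mathbf 1^{\top}+\gamma M(Z)$$
therefore sends $\Phi(y_i)$ and $\Phi(0)$ to soft clusterings $Y_i$ and $X_\circ$. It preserves clean runs and multiplies costs by $k\gamma^2$. Take $L=k\gamma^2b$ and $\nu$ large. Finally, $\mathtt{Opt}\le F(X_\circ)\le L$. If $p>0$, then $\mathtt{Opt}>0$, since $\mathtt{Opt}=0$ would force $F(X_T)=0$. □

## 5 Lower Bounds

Our idea is to offer every input that has not yet been sampled a new nearest copy in each round. These copies lie in fresh orthogonal directions from the current iterate. Averaging them adds new noise and removes none of the old noise. The difficulty is that a lattice also contains all integer combinations of the vectors we add.

### 5.1 A Lattice of Shortcuts

Fix $t\ge4$, $T\ge0$ and $m>tT+1$. Choose $0<r_1<\dots<r_{T+1}$ with $r_J<r_J^+$, where
$$r_1^+=2,\qquad r_{J+1}^+=(1+1/t)r_J.$$

A *history* of level $J\in\{1,\dots,T+1\}$ is a sequence $a=(S_0,\dots,S_{J-1})$ of disjoint subsets of $[m]$, with $|S_0|=1$ and all other sets of size $t$. It records the indices drawn before round $J$. Its prefix of level $q$ is written $a|q$. A *move* of level $J$ is a pair $g=(a,i)$, where $a$ has level $J$ and $i$ does not occur in $a$. We call $i$ its *label*.

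**Construction.** We build spaces $V_J$, lattices $\Lambda_J\subset V_J$, points $c_a$, and an auxiliary linear map $\Theta$ into $\mathbb R^m$. Start with $V_0=\mathbb R^m$, its standard basis $x_1,\dots,x_m$, the lattice $\Lambda_0=\{0\}$, and $\Theta=\mathrm{id}$. For $a=(\{l\})$ put $c_a=x_l$.

Before step $J$, the map $\Theta$ vanishes on $\Lambda_{J-1}$. Each history $a$ of level $J$ has a point $c_a\in V_{J-1}$, and $\Theta(c_a)$ is the mean of $\{x_l:l\in S_{J-1}\}$.

For a move $g=(a,i)$ of level $J$, let $\delta_g$ be the class of $x_i-c_a$ in $V_{J-1}/\Lambda_{J-1}$. Since $\Theta(\delta_g)\ne0$, we have $\delta_g\ne-\delta_g$. Form $V_J$ by adding one *level-$J$ coordinate* for each pair $\{\delta_g,-\delta_g\}$. Assign the two unit vectors of that coordinate to the two classes, and let $e_g$ be the one assigned to $\delta_g$. Define
$$\lambda_g=c_a+\sqrt{r_J}\,e_g-x_i,\qquad\Lambda_J=\Lambda_{J-1}+\sum_g\mathbb Z\lambda_g,$$
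$$c_{(a,S)}=\frac1t\sum_{l\in S}(x_l+\lambda_{(a,l)})=c_a+\frac{\sqrt{r_J}}t\sum_{l\in S}e_{(a,l)}.\tag{3}$$
Setting $\Theta(\sqrt{r_J}\,e_g)=\Theta(\delta_g)$ maintains the stated properties. We need three facts.

**(F1)** A vector of $\Lambda_J$ whose level-$J$ part vanishes lies in $\Lambda_{J-1}$. Indeed, $\sum n_ge_g=0$ implies $\sum n_g\delta_g=0$. Define the *level* of $\lambda\in\Lambda_{T+1}$ as the least $q$ with $\lambda\in\Lambda_q$. If $q\ge1$, its level-$q$ part is $\sqrt{r_q}\,w$ for a nonzero integer vector $w$, which we call its *top part*. In particular,
$$\|x_i-x_l+\lambda\|^2\ge r_1\qquad(i\ne l,\ \lambda\in\Lambda_{T+1}).\tag{4}$$

**(F2)** If $e_g=e_{g'}$, then $g$ and $g'$ have the same label. Distinct moves with the same history have orthogonal vectors $e_g$. Both statements follow by comparing $\Theta(\delta_g)$ with $\pm\Theta(\delta_{g'})$.

**(F3)** At a level $J\ge2$, all distinct moves have orthogonal vectors $e_g$. Suppose that $\delta_{(a,i)}=\pm\delta_{(a',i')}$. Applying $\Theta$ shows that the sign is plus, that $i=i'$, and that the last sets of $a$ and $a'$ agree. Thus $c_a-c_{a'}\in\Lambda_{J-1}$. Its level-$(J-1)$ coordinates have magnitude at most $2\sqrt{r_{J-1}}/t$, so they vanish. Hence $c_{a|J-1}-c_{a'|J-1}\in\Lambda_{J-2}$. Applying $\Theta$ again and repeating gives $a=a'$.

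**Lemma 3.** *Let $g=(a,i)$ be a move of level $J$. Let $\lambda\in\Lambda_{T+1}$ have level $q$ and, if $q\ge1$, top part $w$. Put $v=x_i+\lambda-c_a$.*

*(a) If $q\ge J$, then $\|v\|^2\ge r_J\|w\|^2$. Moreover, $\|v\|^2=r_J$ only when $\lambda=\lambda_g$.*

*(b) If $q<J$, then $\|v\|^2\ge r_J^+$, except possibly when $q\ge1$ and $w=e_{(a|q,l)}$ for some $l\in S_q$. In this exceptional case, $\|v\|^2\ge r_J^++r_1-2r_q/t$.*

*Proof.* (a) The level-$q$ part of $v$ is $\sqrt{r_q}\,w$, which gives the inequality. If $\|v\|^2=r_J$, then $q=J$, $w=\pm e_{g'}$ for some move $g'$, and the lower levels of $v$ vanish. By (F1), this means $\delta_g=\pm\delta_{g'}$, with the same sign. So $w=e_g$ and $\lambda=\lambda_g$.

(b) By (3) and (F2), each level $p$ with $q<p<J$ contributes $r_p/t\ge r_{p+1}^+-r_p^+$. It remains to compare the contribution of levels $0,\dots,q$ with $r_{q+1}^+$. For $q=0$ it is $2=r_1^+$. For $q\ge1$, level $q$ alone contributes
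$$r_q\Big(\frac1t+\|w\|^2-\frac2t\sum_{l\in S_q}\langle w,e_{(a|q,l)}\rangle\Big).$$
The sum is at most $\|w\|^2$ because $w$ is integral. If $\|w\|^2\ge2$, the expression is therefore at least $r_{q+1}^+$, since $t\ge4$. The same holds if $\|w\|=1$ and the case is not exceptional, since the sum is then nonpositive.

In the exceptional case the expression equals $r_{q+1}^+-2r_q/t$. The lower levels of $v$ then form the vector $x_i-x_l+(\lambda-\lambda_{(a|q,l)})$, and (4) applies. □

*Proof of Theorem 1(ii).* Take $r_J=2\theta^J(1+1/t)^{J-1}$, where $t/(t+1)<\theta<1$. The hypothesis gives $2r_q/t\le r_1$ for $q\le T$. Use the flat instance with inputs $x_i$, lattice $\Lambda_{T+1}$, and $\sigma=\mathrm{id}$. The lattice lies in a grid, because its level-$J$ coordinates are multiples of $\sqrt{r_J}/t$ and its coordinates in $V_0$ are integers.

By Lemma 3, for every move $g=(a,i)$, the unique copy of $x_i$ nearest to $c_a$ is $x_i+\lambda_g$. With probability at least $1-(tT+1)^2/m$, no index is drawn twice. The run is then clean and follows (3). Its output has cost at least $(1-(tT+1)/m)\,r_{T+1}$. Apply Lemma 2 with $b=1$, and let $m\to\infty$ and $\theta\to1$. Theorem 2 gives the reverse inequality. □

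### 5.2 When T Is Large

The exceptional case stops the preceding construction at costs of order $t$. There, input $i$ imitates the alignment of a previously sampled input. It saves $2r_q/t$ and pays only a constant.

To make imitation more expensive, we give each input a short vector, its *key*, that points from its intended copy toward the iterate. At distance $R$, a unit key reduces the squared distance by about $2R$. An imitating input loses this reduction. Balancing $2R$ against $R^2/t$ suggests the limit $R=2t$, which we now attain asymptotically.

**Parameters.** Fix $0<\kappa\le1/10$ and $t\ge18/\kappa$. Apply Section 5.1 with
$$r_1=2-\kappa,\qquad r_{j+1}=r_j+\frac{r_j}{t+4\sqrt{r_j}/\kappa^2}.\tag{5}$$
For $2\le j\le T+1$, put
$$D_j=\frac{r_j^+-r_j}4=\frac{(r_j-r_{j-1})\sqrt{r_{j-1}}}{\kappa^2t},\qquad\alpha_j=\frac{2\kappa^2}{\sqrt{r_{j-1}}}.$$
Choose a rational $\beta_j$ with
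$$\frac{1+4\kappa}t+\alpha_j\le2\beta_j\le\frac{1+5\kappa}t+\alpha_j.\tag{6}$$
The weights $D_j$ increase with $j$. Also $\alpha_j,\beta_j\le\kappa$, and
$$D_j\alpha_j=2(r_j-r_{j-1})/t.\tag{7}$$

**Coordinates.** To $V=V_{T+1}$ we add one block for each $j=2,\dots,T+1$. Block $j$ has three orthogonal parts:

- a *lock*, with orthonormal basis $b_{p,i}$ for $p\in\mathbb Z_{T+1}$ and $i\in[m]$;
- a one-dimensional *counter*;
- *tags*, with orthonormal basis $\tau_{g,u}$ for moves $g$ of level at least $j$ and $u\in\mathbb Z_{T+1}$.

The counter and the tags will penalize unintended integer combinations. A triple $(v_1,v_2,v_3)$ in block $j$ stands for the vector $\sqrt{D_j}\,(v_1,\sqrt2\,v_2,\sqrt\kappa\,v_3)$. The permutation $\sigma$ sends $b_{p,i}$ to $b_{p+1,i}$ and $\tau_{g,u}$ to $\tau_{g,u+1}$, and fixes all other coordinates.

**Inputs and lattice.** The input $y_i$ equals $x_i$ in $V$. In block $j$ it equals the key $(-\beta_jb_{1,i},0,0)$. For a history $a$ of level $J\ge2$, define
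$$\mu_p=\frac1t\sum_{l\in S_p}b_{p,l}\quad(1\le p<J),\qquad h_j(a)=-\beta_j\mu_{j-1}+\sum_{p=j}^{J-1}\mu_p\quad(2\le j\le J).$$
For a move $g=(a,i)$ of level $J\ge1$, let $\ell_g$ equal $\lambda_g$ in $V$, zero in the blocks $j>J$, and
$$\big(h_j(a)+(1+\beta_j)b_{J,i},\ 1,\ \tau_{g,0}\big)\qquad\text{in the blocks }j\le J.$$
We call $(1+\beta_j)b_{J,i}$ the *tip* of this generator. Let $\Lambda$ be generated by all $\sigma^u\ell_g$. Since the $\beta_j$ are rational, this is a flat instance.

The *intended copy* for $g$ is $\sigma^{J-1}y_i+\ell_g$. Let $z_a$ be the iterate obtained by averaging intended copies along $a$. At level 1 it is an input. At a level $J\ge2$, induction shows that it equals $c_a$ in $V$, and
$$(h_j(a),1,\bar\tau_a)\ \text{ in the blocks }j<J,\qquad(-\beta_j\mu_{J-1},0,0)\ \text{ in the blocks }j\ge J.$$
Here $\bar\tau_a$ is the mean of the $t$ tags $\tau_{(a|J-1,l),0}$ with $l\in S_{J-1}$.

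**Comparing copies.** Fix a move $g=(a,i)$ of level $J$ and any copy $\sigma^uy_i+\ell$. Write
$$\ell=\lambda'+\sum_{g',u'}n_{g',u'}\,\sigma^{u'}\ell_{g'},$$
where $\lambda'\in\Lambda_1$, the coefficients are integers, and each $g'$ has level at least 2. Let $M_j$ be the sum of the coefficients of moves of level at least $j$. Let $N_j$ be the sum of their absolute values, so $M_j\equiv N_j\pmod2$.

Let $\lambda$ be the part of $\ell$ in $V$. The squared distance from the copy to $z_a$ is
$$\|x_i+\lambda-c_a\|^2+\sum_jD_jQ_j,\tag{8}$$
where $D_jQ_j$ is the contribution of block $j$. For the intended copy the first term is $r_J$, and $Q_j$ takes the value
$$Q_j^*=\begin{cases}1+\kappa+\kappa/t,&j<J,\\3+\kappa,&j=J,\\\beta_j^2\,(1+1/|S_{J-1}|)<\kappa,&j>J.\end{cases}$$

**Lemma 4.** *Let $2\le j\le T+1$.*

*(a) If $j\ge J$ and $N_j>0$, then $Q_j\ge\kappa$. If $j>J$, then $Q_j\ge Q_j^*$, with equality exactly when $N_j=0$.*

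*(b) If $j\ge J\ge2$ and $M_j\ne0$, then $Q_j\ge3+\kappa$. Equality requires $N_j=1$.*

*(c) If $j<J$, then $Q_j\ge Q_j^*$. Moreover, $Q_j\ge Q_j^*+\alpha_j$ unless $N_j=M_j=1$ and the single generator counted by $N_j$ has label $i$.*

*Proof.* We drop the subscript $j$ from $M,N,Q,Q^*,\alpha,\beta$.

(a) For $j\ge J$, the tags contribute at least $\kappa N$. If $j>J$ and $N=0$, only the key and the iterate remain in the block. They are orthogonal because $i$ does not occur in $a$, so $Q=Q^*$.

For the other parts we first show that, if $J\ge2$ and $M\ne0$,
$$\text{the lock contributes at least }1-2(N+1)/t\text{ to }Q.\tag{9}$$
The tips sum to $1+\beta$ times a nonzero integer vector. Take a coordinate where this sum is nonzero. The key changes it by at most $\beta$. The iterate and each of the $N$ shifted terms $h_j(\cdot)$ change it by at most $1/t$. Its magnitude is thus at least $1-(N+1)/t$, and (9) follows from $x^2\ge2|x|-1$.

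(b) If $|M|\ge2$, the counter contributes at least 8. If $|M|=1$ and $N\ge3$, then (9) gives $Q\ge3+\kappa N-2(N+1)/t>3+\kappa$.

Let $N=1$. The generator's own term $h_j(\cdot)$ vanishes at its tip. The key and the iterate have disjoint supports and entries of magnitude at most $\beta$. So the lock contributes at least 1, the counter 2, and the tags $\kappa$.

(c) If $M\ne1$, the counter gives $Q\ge2\ge Q^*+\kappa$. If $M=1$ and $N\ge3$, the tags contribute at least $\kappa(N-2N/t+1/t)$. With (9), we get
$$Q-Q^*\ge\kappa(N-1)-\frac{2\kappa N+2N+2}t\ge\frac{2\kappa N}3-\frac{6N}t\ge\kappa\ge\alpha.$$

It remains to treat $N=M=1$. Let the tip be $(1+\beta)b_{p,l}$. If $l=i$, that coordinate of the difference is at least 1, and the generator's tag is orthogonal to $\bar\tau_a$. Hence $Q\ge Q^*$.

If $l\ne i$, restrict the lock to the coordinates $b_{p,l'}$ with $l'\ne i$. There the copy consists of the tip alone, while the iterate is $0$, $\mu_p$ or $-\beta\mu_p$. So the lock contributes at least $(1+\beta)^2-2(1+\beta)/t+1/t$. The tags contribute at least $\kappa(1-1/t)$. By (6),
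$$Q-Q^*\ge2\beta-(1+2\beta+2\kappa)/t\ge\alpha.\qquad\square$$

**Lemma 5.** *Every pair $(u,\ell)\in\mathbb Z_{T+1}\times\Lambda$ that minimizes (8) has $\ell=\ell_g$. If $J\ge2$, it also has $u=J-1$.*

*Proof.* For $J=1$, combine Lemma 3 with Lemma 4(a).

Let $J\ge2$. By Lemma 4, only block $J$ can cost less than it does for the intended copy. It saves at most $(3+\kappa)D_J<4D_J=r_J^+-r_J$. Let $\lambda$ have level $q$ and, if $q\ge1$, top part $w$.

*Case 1: $q<J$.* Outside the exceptional case of Lemma 3, the first term of (8) exceeds $r_J$ by at least $4D_J$. So the copy is not nearest.

In the exceptional case, $w=e_{(a|q,l)}$ with $l\ne i$. Suppose that for some $2\le j\le q$ we had $N_j=M_j=1$, with a single move $g'$ of label $i$. Then $\lambda\in\lambda_{g'}+\Lambda_{j-1}$, so $w=e_{g'}$, contrary to (F2). By Lemma 4(c) and (7), blocks $2,\dots,q$ therefore have total excess at least $2(r_q-r_1)/t$. Together with the first term of (8), the excess is at least $4D_J+r_1(1-2/t)$. Again the copy is not nearest.

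*Case 2: $q\ge J$ and $\|w\|^2\ge2$.* The first term of (8) has excess at least $r_J\ge4D_J$, so the copy is not nearest.

*Case 3: $q\ge J$ and $\|w\|=1$.* By (F3), the sums $\sum_{u'}n_{g',u'}$ vanish for moves above level $q$, and at level $q$ they are the coefficients of $w$. Thus $M_q=\pm1$. If $q>J$, Lemma 4(a,b) shows that blocks $J$ and $q$ have total excess greater than $-3D_J+3D_q\ge0$. So a nearest copy has $q=J$.

Now every term of (8) is at least its intended value, and equality must hold throughout. Lemma 3 gives $\lambda=\lambda_g$, and Lemma 4 gives $N_2=1$. By (F3), $\ell=\sigma^{u'}\ell_g$ for some $u'$. The lock part of the difference in block $J$ is
$$\big(\sigma^{u'}h_J(a)-h_J(a)\big)+\big((1+\beta_J)b_{J+u',i}-\beta_Jb_{1+u,i}\big).$$
It must have norm 1. The two brackets are orthogonal, and the second has norm at least 1. So the first vanishes, which forces $u'=0$ because $h_J(a)=-\beta_J\mu_{J-1}$. The second then has norm 1 only if $u=J-1$. □

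To remove the remaining tie at level 1, append $T+1$ coordinates that $\sigma$ permutes cyclically. Let $\Lambda$ vanish on them, and let every input equal $(\xi,0,\dots,0)$ there. This changes each squared distance (8) by at most $2\xi^2$, and at level 1 it favors $u=0$. There are finitely many moves and the copies are discrete. Hence, for small $\xi>0$, the intended copy is the unique nearest copy for every move.

### 5.3 Estimating the Ratio

Put
$$r=r_{T+1},\qquad s=\sum_{j=2}^{T+1}D_j,\qquad K=\sum_{j=2}^{T+1}D_j\beta_j^2,\qquad\zeta=\sqrt r/t.$$
If no index is drawn twice, the run is clean and ends at squared distance at least $r+s$ from all copies of each unsampled input. Also $\|y_i\|^2=1+K+\xi^2$. Letting $m\to\infty$ and $\xi\to0$ in Lemma 2 gives
$$\rho(t,T)\ge\frac{r+s}{1+K}.\tag{10}$$

**Lemma 6.** *We have $r\ge(2-\kappa)(1+1/t)^Te^{-8\zeta/\kappa^2}$, and*
$$\frac{r+s}{1+K}\ge\begin{cases}(2-\kappa)(1+1/t)^Te^{-9\zeta/\kappa^2},&\zeta<1,\\4t^2/(1+16\kappa),&\zeta\ge1.\end{cases}$$

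*Proof.* By (5) and concavity of the logarithm,
$$\ln\Big(1+\frac1t\Big)\le\Big(1+\frac{4\sqrt{r_j}}{\kappa^2t}\Big)\ln\frac{r_{j+1}}{r_j}\le\ln\frac{r_{j+1}}{r_j}+\frac{8(\sqrt{r_{j+1}}-\sqrt{r_j})}{\kappa^2t}.$$
Summing over $j=1,\dots,T$ proves the bound on $r$.

Since $r_j\le(1+1/t)r_{j-1}$, we have
$$\frac{r_j-r_{j-1}}{\sqrt{r_{j-1}}}\le3(\sqrt{r_j}-\sqrt{r_{j-1}}),\qquad(r_j-r_{j-1})\sqrt{r_{j-1}}\ge\tfrac12\big(r_j^{3/2}-r_{j-1}^{3/2}\big).$$
The first inequality gives $\sum_jD_j(\alpha_j/2)^2\le3\kappa^2\zeta$. By (6) and Minkowski's inequality,
$$\sqrt K\le(1+5\kappa)\frac{\sqrt s}{2t}+\kappa\sqrt{3\zeta}.\tag{11}$$

Suppose $\zeta<1$. Then $s\le r^{3/2}/(\kappa^2t)\le t^2\zeta/\kappa^2$, so (11) gives $K\le\zeta/\kappa^2$. Hence $1+K\le e^{\zeta/\kappa^2}$, and the first case follows.

Suppose $\zeta\ge1$. The second inequality above gives $s\ge(r^{3/2}-3)/(2\kappa^2t)\ge t^2\zeta/(3\kappa^2)$. Substituting in (11), we obtain
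$$1+K\le\frac s{4t^2}\Big(12\kappa^2+(1+5\kappa+6\kappa^2)^2\Big)\le\frac s{4t^2}(1+16\kappa).\qquad\square$$

*Proof of Theorem 1(i) and (iii).* The upper bound is Theorem 2. For (i), take $\kappa=1/10$ in (10) and Lemma 6. This covers $t\ge180$. For smaller $t$, the quantity $B(t,T)$ is bounded and $\rho(t,T)\ge1$.

For (iii), fix $\kappa$. If $(1+1/t)^T/t^2\to0$, then $\zeta\to0$, since $r\le2(1+1/t)^T$. Thus $\liminf\rho/B\ge1-\kappa/2$.

If instead $(1+1/t)^T/t^2\ge e^{8/\kappa^2}$, the bound on $r$ in Lemma 6 forces $\zeta\ge1$. Thus $\rho/B\ge1/(1+16\kappa)$. In both cases, let $\kappa\to0$. □

**Remark 2.** The lower bounds hold whichever input is chosen as $X_0$, so starting from the best input does not help. They also hold when each batch is drawn without replacement. Duplicating all items multiplies $\Delta$ by a constant, so one may require $n\ge k$.

## 6 Consequence for the Consensus

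Assumption 1 of [7] asks that $\Delta(Y_i,X_{\mathtt{gt}})\le L$ for all inputs, where $X_{\mathtt{gt}}$ is the ground truth. Under this assumption $\mathtt{Opt}\le L$, and the triangle inequality gives
$$\Big|\sqrt{\Delta(X,X_{\mathtt{gt}})}-\sqrt{F(X)}\Big|\le\sqrt L\qquad\text{for all }X.\tag{12}$$
In particular, the exact optimum satisfies $\Delta(X^*,X_{\mathtt{gt}})\le4L$. The sampled algorithm can end much farther away.

**Theorem 3 (Consensus).** *If $\Delta(Y_i,X_{\mathtt{gt}})\le L$ for all $i$, then $\mathbb E\Delta(X_T,X_{\mathtt{gt}})\le(2t+1)^2L$. Conversely, for every $\epsilon>0$ there is a constant $C$ with the following property. For all $t\ge C$ and $T\ge2t\ln t+Ct$, some instance satisfies the assumption with $L>0$ and has*
$$\Pr\big[\Delta(X_T,X_{\mathtt{gt}})\ge(4-\epsilon)t^2L\big]\ge1-\epsilon.$$

*Proof.* The first statement follows from (12) and Theorem 2. For the second, use the instance of Section 5.2 with small $\kappa$, large $m$ and small $\xi$. For large $C$ we have $(1+1/t)^T/t^2\ge e^{8/\kappa^2}$, so $\zeta\ge1$. Take $X_{\mathtt{gt}}=X_\circ$ in Lemma 2. By Lemma 6, $F(X_T)\ge(4-\epsilon/2)t^2L$ with probability at least $1-\epsilon$. Now apply (12). □

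## 7 Conclusion and Future Work

Over instances of unrestricted size, the one-round loss of sampled alternating minimization can compound until the ratio is about $4t^2$, and the ratio never exceeds that value. This concerns the last iterate. Comparing it with $X_0$ on all $m$ inputs, and returning the better of the two, restores the ratio 2.

Two questions remain. Our instances are huge, and we do not know how much drift is possible when $k$ is polynomial in $t$. Inside the window $T=2t\ln t\pm O(t)$, we have determined the ratio only up to a constant factor.
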